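\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kc}{\mathcal{C}_d^{\Pi_{d-1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\boldsymbol{\varepsilon}}

\title[Marginal independence and the $L^1$-distance]{Which copulas with uniform
$(d-1)$-marginals are farthest from independence in $L^1$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
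We study the largest $L^1$-distance between the product copula $\Pi_d$ and a
$d$-dimensional copula with uniform $(d-1)$-marginals. For $d=3$ and for all
sufficiently large $d$ we prove that it equals $\frac{1}{2^d(2^d-1)}$, and that
the only maximizers are two fractal copulas given by bitwise addition. For
pairwise independent triples the value is $\frac1{56}$ and the maximizers live on
Sierpi\'nski tetrahedra. In the remaining dimensions we prove the formula up to a
factor $1+2(5/8)^{2d}<1.05$. For every even $d\ge4$ an example shows that the two
copulas fail to maximize the $L^p$-distance for an unbounded set of finite
exponents $p$.
\end{abstract}

\maketitle

\section{Introduction}

Continuing work of Nelsen and \'Ubeda-Flores \cite{NU} on pairwise independence,
Kokol Bukov\v{s}ek, Stopar and Trutschnig \cite{KST} studied the class $\kc$ of
copulas of random vectors in which any $d-1$ of the $d$ coordinates are
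independent. They showed that the largest distance to $\Pi_d$ is $2^{-d}$ in the
uniform metric $d_\infty$ and $\frac13$ in the conditioning-based metric $D_1$,
and they found the best possible pointwise bounds $S_d\le A\le T_d$ for the
class. The copula attaining such a bound depends on the point. We ask how much of
the permitted deviation one copula can realize on average, that is, we ask for
$$
\Delta_d:=\sup\Big\{\int_{[0,1]^d}|A(\bu)-\Pi_d(\bu)|\,d\bu:\ A\in\kc\Big\}.
$$
The value $\Delta_2=\frac1{12}$ is the normalizing constant of the dependence
measure of Schweizer and Wolff \cite{SW}. Integrating the pointwise bounds gives
$\Delta_d\le\frac{2d+1}{2d-1}4^{-d}$, in particular $\Delta_3\le\frac7{320}$.

The closest earlier results concern the integral without the absolute value.
Gladkov, Kolesnikov and Zimin \cite{GKZ1,GKZ2} proved that $\E(X_1X_2X_3)$ is
minimized over pairwise independent uniform variables exactly when $X_3$ is the
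bitwise sum $X_1\oplus X_2$, whose graph is the Sierpi\'nski tetrahedron. Gvozdev
and Kolesnikov \cite{GK} treat further product costs, and fractal elements of
$\kc$ are constructed in \cite{DFT}. The extremal problems in
\cite{GKZ1,GKZ2,GK} are linear in $A$, and they do not settle ours, since
$A-\Pi_d$ may change sign. We are not aware of an earlier determination of
$\Delta_d$ for any $d\ge3$.

Put $\rho_d:=\frac1{2^d(2^d-1)}$. We prove that
$$
\Delta_d=\rho_d\qquad\text{for $d=3$ and for all sufficiently large $d$,}
$$
and that in these dimensions the only maximizers are the copula given by
$X_d=X_1\oplus\dots\oplus X_{d-1}$ and its mirror image. For the finitely many
remaining $d\ge4$ we do not obtain the exact value, but we show
$$
\rho_d\le\Delta_d\le\big(1+2(\tfrac58)^{2d}\big)\rho_d .
$$
Finally, we show that for even $d\ge4$ these two copulas do not maximize all
$L^p$-distances.

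Our starting point, identity \eqref{eq:fold} below, is a rewriting of the
reflection argument of \cite{GKZ1}, and we claim no novelty for it. The new work
is to show that the loss recorded by this identity outweighs whatever sign
changes can gain. Section 2 fixes the notation, and Section 3 contains the
results and their proofs.

\section{Notation and Preliminaries}

Throughout, $d\ge3$, $A\in\kc$, and $\mathbf X=(X_1,\dots,X_d)$ has distribution
function $A$. We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. Lebesgue
measure in any dimension is denoted by $\lambda$, and $\Pi(\bu)$ is the product
of the entries of a vector $\bu$ of any length. For $\be\in\{0,1\}^d$ let
$m_{\be}(\bu)=\PP(|X_i-\varepsilon_i|\le u_i\text{ for all }i)$. By
inclusion--exclusion, $|m_{\be}(\bu)-\Pi(\bu)|$ is the value of $|A-\Pi_d|$ at
the point $(|\varepsilon_i-u_i|)_{i\in[d]}$. Hence
\begin{equation}\label{eq:corner}
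\|A-\Pi_d\|_p^p=\int_{[0,1/2]^d}\sum_{\be}|m_{\be}(\bu)-\Pi(\bu)|^p\,d\bu .
\end{equation}

For $n\ge0$ and $x\in[0,1]$ set
$$
\psi_n(x)=\operatorname{dist}(x,2^{1-n}\mathbb Z),\qquad
g_n=2^{-n-1}-\psi_n,\qquad G_n=\prod_{i\in[d]}g_n(X_i).
$$
Each $g_n$ has integral $0$, and $\psi_{n+1}=\min\{\psi_n,2^{-n}-\psi_n\}$ gives
\begin{equation}\label{eq:g}
|g_n|=2^{-n-2}+g_{n+1},\qquad |g_n|-g_n=\psi_n-\psi_{n+1}.
\end{equation}

Let $X_1,\dots,X_{d-1}$ be independent and uniform, and let $\oplus$ denote
addition of binary digits modulo $2$. The choice
$X_d=X_1\oplus\dots\oplus X_{d-1}$ defines a copula $A^+\in\kc$, and replacing
$X_d$ by $1-X_d$ defines $A^-\in\kc$. We call them the \emph{Sierpi\'nski
copulas}. For non-dyadic $x$ we have $g_0(x)<0$ exactly if the first digit of $x$
is $1$, and $g_n(x)<0$, $n\ge1$, exactly if the digits in places $n$ and $n+1$
differ. Therefore, for either sign,
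\begin{equation}\label{eq:char}
A=A^\pm\quad\Longleftrightarrow\quad
\pm G_0>0\text{ and }G_n>0\text{ for all }n\ge1\text{ almost surely.}
\end{equation}

A \emph{column} is a triple $c=(j,\be,\bu)$ with $j\in[d]$,
$\be\in\{0,1\}^{[d]\setminus\{j\}}$ and
$\bu\in(0,\frac12]^{[d]\setminus\{j\}}$. Its \emph{width} is $b=\max_iu_i$. Its
\emph{level} $n\ge1$ and its \emph{scale} $r=2^{-n}$ are defined by
$\frac r2<b\le r$. We give the set of columns the measure $w$, which is counting
measure in $(j,\be)$ times $\Pi(\bu)\,d\bu$. Thus
\begin{equation}\label{eq:w}
w(b\le x)=d\cdot x^{2d-2},\qquad 0\le x\le\tfrac12 .
\end{equation}

Given a column, let $Y$ have the law of $X_j$ conditioned on
$\{|X_i-\varepsilon_i|\le u_i\text{ for all }i\ne j\}$, an event of probability
$\Pi(\bu)$. Dropping the condition on a coordinate with $u_i=b$ and using
independence of the other $d-1$ coordinates shows that
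\begin{equation}\label{eq:cap}
Y\text{ has a density bounded by }1/b .
\end{equation}
Put $T=\min\{Y,1-Y\}$, $F(t)=\PP(Y\le t)$, $\bar F(t)=\PP(Y\ge1-t)$ and
$H=F+\bar F$. On $[0,\frac12]$, $H$ is the distribution function of $T$. We
attach four numbers to the column:
\begin{align*}
\delta&=2\int_b^{1/2}\big(t-\min\{F(t),t\}-\min\{\bar F(t),t\}\big)\,dt,&
\sigma&=\E\big(T-\psi_n(T)\big),\\
f&=\min\big\{\E(Y-r)_+,\ \E(1-Y-r)_+\big\},&
\theta&=2\int_{r/2}^r\big(1-2H(t)\big)_+\,dt .
\end{align*}
None of them changes if $Y$ is replaced by $1-Y$. We have $\sigma,f,\theta\ge0$,
with $\sigma=0$ at level $1$. Moreover, the integrand of $\delta$ is at most
$(t-H(t))_+$, so
\begin{equation}\label{eq:basic}
\delta\le2\int_b^{1/2}(t-H(t))_+\,dt .
\end{equation}

A column is \emph{critical} if $b<\frac58r$, \emph{intermediate} if
$\frac58r\le b\le\frac34r$, and \emph{regular} if $b>\frac34r$. It is \emph{bad}
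if it is critical and $H(\frac r2)\le\frac37$. Finally, set
$$
\sS=\sum_{n\ge1}\E(|G_n|-G_n),\qquad
\sR=\int_{\text{regular}}\Big(1-\frac br\Big)f\,dw,\qquad
\sB=\int_{\text{bad}}r^2\,dw .
$$

\section{Main results}

We first express the $L^1$-distance in terms of columns.

\begin{lemma}\label{lem:dec}
For every $A\in\kc$,
\begin{equation}\label{eq:dec}
\|A-\Pi_d\|_1=\rho_d-\sS+\int\delta\,dw\qquad\text{and}\qquad
\int\sigma\,dw\le\sS .
\end{equation}
Moreover, $\|A^\pm-\Pi_d\|_1\ge\rho_d$, and $\sS=\sR=0$ implies
$A\in\{A^+,A^-\}$.
\end{lemma}

\begin{proof}
Expand $|G_n|$ by \eqref{eq:g}. Any $d-1$ coordinates are independent and
$g_{n+1}$ has integral $0$, so $\E|G_n|=2^{-(n+2)d}+\E G_{n+1}$. Summing over
$n\ge0$ gives
\begin{equation}\label{eq:fold}
\E|G_0|=\rho_d-\sS .
\end{equation}
Likewise $\int A\,d\lambda=\E\prod_i(\frac12+g_0(X_i))=2^{-d}+\E G_0$. By
\eqref{eq:char} and \eqref{eq:fold} we get
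$\int(A^\pm-\Pi_d)\,d\lambda=\pm\rho_d$, which proves the lower bound.

Insert $|m_{\be}-\Pi|=m_{\be}+(\Pi-2\min\{m_{\be},\Pi\})$ into
\eqref{eq:corner} with $p=1$. The first summand contributes $\E|G_0|$. For the
second, split $[0,\frac12]^d$ according to the index $j$ of the largest
coordinate, call this coordinate $t$, and pair the vectors $\be$ that differ only
in place $j$. The result is $\int\delta\,dw$, and the identity in \eqref{eq:dec}
follows.

Let $k\ge1$. If $\psi_1(x)<2^{-k-1}$, then $g_k(x)=2^{-k-1}-\psi_1(x)>0$. Hence
$$
|G_k|-G_k\ge\sum_{j\in[d]}(\psi_k-\psi_{k+1})(X_j)
\prod_{i\ne j}\big(2^{-k-1}-\psi_1(X_i)\big)_+ ,
$$
because at most one summand is nonzero, and by \eqref{eq:g} a nonzero summand
equals the left side. The expectation of the right side is the $w$-integral of
$\E(\psi_k-\psi_{k+1})(Y)$ over the columns of level greater than $k$. Summing
over $k$ yields $\sS\ge\int\sigma\,dw$.

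Suppose $\sS=\sR=0$. Then $G_n>0$ almost surely for all $n\ge1$. By continuity,
$f=0$ for the columns with $\bu=(\frac12,\dots,\frac12)$, so one of the $2^d$
dyadic cubes of side $\frac12$ has no mass. Any two adjacent such cubes have total
mass $2^{1-d}$. Thus all cubes of one parity have no mass, $G_0$ has constant
sign, and \eqref{eq:char} applies.
\end{proof}

It remains to compare $\delta$ with $\sigma$. The next lemma reduces this to
uniform distributions on intervals of length $b$.

\begin{lemma}\label{lem:win}
Consider a column with $b\le\frac13$ and $F(\frac12)\ge\frac12$, and suppose that
$F(t)\le t$ for some $t\in[b,\frac12]$. Let $\tau$ be the largest such $t$, and
put
$$
a=(1-b)\tau,\qquad s=a+b-\tfrac12,\qquad \ell(t)=\min\{2t,1-b\}.
$$
Mark by the index $0$ the quantities obtained by replacing $Y$ with a variable
$Y_0$ uniform on $[a,a+b]$. Then $s\le\frac b2$, the function
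$\gamma=(F-F_0)_++\bar F-\bar F_0$ satisfies $\gamma\ge(H-H_0)_+$ on
$[b,\frac12]$, and
\begin{equation}\label{eq:win}
\delta\le\delta_0-2\int_b^{1/2}\ell\gamma\,dt,\qquad
\delta_0=a\tau-b^2+\frac{(b-a)_+^2-s_+^2}{b}.
\end{equation}
Consequently, if $\Psi(t,y)$ is nonincreasing and $\ell(t)$-Lipschitz in $y$,
then
\begin{equation}\label{eq:transfer}
\delta_0\le2\int_b^{1/2}\Psi(t,H_0(t))\,dt\quad\Longrightarrow\quad
\delta\le2\int_b^{1/2}\Psi(t,H(t))\,dt .
\end{equation}
\end{lemma}

\begin{proof}
From $\tau\le\frac12$ we get $s\le\frac b2$. We have $F(\tau)=\tau=F_0(\tau)$, so
\eqref{eq:cap} gives $F\ge F_0$ on $[0,\tau]$ and $F\le F_0$ on $[\tau,1]$. Hence
$\bar F\ge\bar F_0$ on $[0,\frac12]$, and $\gamma\ge(H-H_0)_+$.

For $t\in[\tau,\frac12]$ both $\min\{F(t),t\}$ and $\min\{F_0(t),t\}$ equal $t$.
For $t\in[b,\tau)$ we have $F_0(t)\le F(t)\le\tau$ and
$\tau-F_0(t)=\min\{\tau,\frac{\tau-t}b\}$; in particular $F_0(t)\le t$. Concavity
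of $y\mapsto\min\{y,t\}$ gives
$$
\min\{F,t\}-F_0\ge\frac{t-F_0}{\tau-F_0}(F-F_0)
=\min\Big\{\frac t\tau,1-b\Big\}(F-F_0)\ge\ell\,(F-F_0).
$$
For $t\in[b,\frac12)$ we have $\bar F_0(t)\le\bar F(t)\le\frac12$ and
$\frac12-\bar F_0(t)\ge\min\{\frac12,\frac{1/2-t}{b}\}$. The same argument, with
$\frac12$ in place of $\tau$, gives $\bar F_0(t)\le t$ and
$\min\{\bar F,t\}-\bar F_0\ge\ell\,(\bar F-\bar F_0)$. This proves the inequality
in \eqref{eq:win}, and \eqref{eq:transfer} follows from
$\Psi(t,H_0)\le\Psi(t,H)+\ell\gamma$.

The formula for $\delta_0$ results from
$$
2\int_0^\tau(t-F_0)\,dt=a\tau,\qquad
2\int_0^b(t-F_0)\,dt=b^2-\frac{(b-a)_+^2}b,\qquad
2\int_b^{1/2}\bar F_0\,dt=\frac{s_+^2}b,
$$
where the last equality uses $s\le\frac b2\le\frac12-b$.
\end{proof}

\begin{proposition}\label{prop:col}
Let $\kappa_1=\frac14$ and $\kappa_n=\frac3{16}$ for $n\ge2$. A column of level
$n$ satisfies the following.
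\begin{enumerate}[(i)]
\item If it is critical, then $\delta\le\frac12\sigma+\kappa_n\theta$. In
addition, $\delta\le\frac5{16}-b$ if $n=1$, and
$\delta\le\frac12\sigma+\frac34r^2$ if $n\ge2$. If it is critical but not bad,
then $\delta\le\frac12\sigma$.
\item If it is intermediate, then $\delta\le\frac34\sigma$.
\item If it is regular, then $\delta\le\frac12\sigma$, and even
$\delta\le\frac38\sigma$ if $n=2$. In addition,
$\delta\le\frac34\sigma-\frac1{48}(1-\frac br)f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $Y$ by $1-Y$ if necessary, assume $F(\frac12)\ge\frac12$. If $F(t)>t$
on $[b,\frac12]$, then
\begin{equation}\label{eq:triv}
\delta=-2\int_b^{1/2}\min\{\bar F,t\}\,dt\le0 .
\end{equation}
So when $b\le\frac13$ and the claimed bound is nonnegative, we may assume that
Lemma~\ref{lem:win} applies. In that case $b(1-b)\le a\le\frac{1-b}2$ and
$a\tau=a^2+ab\tau=\frac{a^2}{1-b}$.

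\smallskip
\emph{Step 1: $n=1$ and $b\ge\frac13$.} Let $\omega=\bar F(\frac12)\le\frac12$.
For $t\in[b,\frac12]$ put $t'=b+\frac12-t$ and
$y=\omega-\frac{1/2-t'}{b}$. By \eqref{eq:cap} we have
$y_+\le\min\{\bar F(t'),t'\}$ and
$$
t-F(t)\le\tfrac12-(1-\omega)+\tfrac{1/2-t}{b}=y-\tfrac12\big(3-\tfrac1b\big).
$$
Since $y\le\frac12$ and $0\le3-\frac1b\le1$, it follows that
$(t-F(t))_+\le(\frac1b-2)\min\{\bar F(t'),t'\}$. Integration gives
$$
\delta\le-2\big(3-\tfrac1b\big)\int_b^{1/2}\min\{\bar F,t\}\,dt\le0 .
$$
If $b>\frac38$, then $3-\frac1b\ge\frac13$ and
$\min\{\bar F,t\}\ge\frac34\bar F$. As $\bar F$ is nondecreasing,
$\int_b^{1/2}\bar F\,dt\ge(1-2b)\int_0^{1/2}\bar F\,dt\ge(1-2b)f$. Hence
$\delta\le-\frac12(1-2b)f$, which proves (iii) for $n=1$.

\smallskip
\emph{Step 2: $n=1$ and $b\le\frac13$.} Regard $\delta_0$ as a function of $a$.
It is convex for $a\le b$ and nonpositive at $a=b(1-b)$. For $a\ge b$ we have
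$s>0$, and its derivative is $2\tau-\frac{2s}b=\frac{(1-2b)(1-2\tau)}b\ge0$. At
$\tau=\frac12$ its value is $\frac5{16}-(b+\frac14)^2\le\frac5{16}-b$. Therefore
$\delta\le\delta_0\le(\frac5{16}-b)_+$. Together with Step 1 this proves (ii) for
$n=1$.

Now let $b<\frac5{16}$. We claim that
\begin{equation}\label{eq:claim}
\delta_0\le2b\int_b^{1/2}(1-2H_0)_+\,dt .
\end{equation}
If $a\le b$, then $t\le b+bF_0(t)\le b+bH_0(t)$ on $[b,\frac12]$. So
$t-H_0\le b(1-2H_0)$, and \eqref{eq:basic} gives the claim.

If $a\ge b$, put $\omega=\frac sb\in[0,\frac12]$. The function $H_0$ vanishes up
to $a$ and is convex on $[a,\frac12]$, with $H_0(\frac12)=1$. Since
$\frac12-a=b(1-\omega)$, the right side of \eqref{eq:claim} is at least
$2b(a-b)+\frac12b^2(1-\omega)$. On the other hand, $0\le a-b\le s$ gives
$$
\delta_0=2b(a-b)+(a-b)^2+ab\tau-\tfrac{s^2}b
\le2b(a-b)+b\big(a\tau-(1-b)\omega^2\big).
$$
As $b\ge\frac14$, we have $a\le\frac{1+\omega}4$ and
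$\tau=\frac12-\frac b{1-b}(\frac12-\omega)\le\frac{1+\omega}3$. It thus suffices
that $\frac1{12}(1+\omega)^2-\frac{11}{16}\omega^2\le\frac18(1-\omega)$. This is
the inequality $29\omega^2-14\omega+2\ge0$, which holds because the discriminant
is negative.

Apply \eqref{eq:transfer} with $\Psi=b(1-2y)_+$. Since $(1-2H)_+$ is
nonincreasing,
$$
\delta\le2b\int_b^{1/2}(1-2H)_+\,dt\le b(2-4b)\,\theta\le\tfrac14\theta .
$$
If the column is not bad, then \eqref{eq:cap} gives
$H(t)\ge\max\{\frac37,8t-3\}\ge t$ on $[\frac14,\frac12]$, so $\delta\le0$ by
\eqref{eq:basic}. This completes the case $n=1$.

\smallskip
\emph{Step 3: $n\ge2$, critical columns.} For any column of level $n\ge2$ put
$$
q=\E(T^2-r^2)_+=2\int_r^{1/2}t(1-H)\,dt .
$$
Since $\psi_n(T)\le\min\{r,T,\frac12-T\}$, we have
$(T^2-r^2)_+\le T^2-\psi_n(T)^2\le\frac12(T-\psi_n(T))$. For $n=2$ we have
$T-\psi_2(T)=2(T-\frac14)_+$. Hence
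\begin{equation}\label{eq:q}
q\le\tfrac12\sigma,\qquad\text{and}\qquad q\le\tfrac38\sigma\ \text{ if }n=2 .
\end{equation}
By \eqref{eq:basic}, $\delta\le q+2\int_{r/2}^r(t-H)_+\,dt$. The last term is at
most $\frac34r^2$, and it vanishes if $H(\frac r2)>\frac37$. It is also at most
$2\int_{r/2}^rt(1-2H)_+\,dt\le\frac34r\theta\le\frac3{16}\theta$, by Chebyshev's
integral inequality. This proves (i).

\smallskip
\emph{Step 4: $n\ge2$, intermediate columns.} Here $b\le\frac3{16}$ and
$\frac43b\le r\le\frac85b$. By \eqref{eq:q}, and by \eqref{eq:transfer} with
$\Psi=\frac32t(1-y)\mathbf 1_{\{t\ge r\}}$, it suffices to show
$\delta_0\le\frac32q_0$.

If $a\le b$, then $s<0$ and $0\le a-b+b^2\le\frac52b(a-\frac35b)$. Hence
$$
\delta_0=\frac{(a-b+b^2)^2}{b(1-b)}\le2\big(a-\tfrac35b\big)^2
\le\frac{3r}{2b}(a+b-r)^2=3r\,\E(T_0-r)_+\le\tfrac32q_0 .
$$
If $a\ge b$, integrate $T_0^2-r^2=Y_0^2-(2Y_0-1)_+-r^2$ over the event
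$\{Y_0\ge a+\frac b3\}$ only. This gives
$\frac32q_0\ge a^2+\frac43ab+\frac{13}{27}b^2-\frac{3s_+^2}{2b}-r^2$, so
$$
\tfrac32q_0-\delta_0+r^2\ge
ab\big(\tfrac43-\tau\big)+\tfrac{40}{27}b^2-\tfrac{s_+^2}{2b}.
$$
The right side is concave in $a$. At $a=b$ it is at least
$(\frac43-\frac3{13}+\frac{40}{27})b^2$. At $\tau=\frac12$ it equals
$\frac7{24}b+\frac{115}{108}b^2\ge(\frac{14}9+\frac{115}{108})b^2$. Both values
exceed $\frac{64}{25}b^2\ge r^2$, and (ii) follows.

\smallskip
\emph{Step 5: $n\ge2$, regular columns.} We show
\begin{equation}\label{eq:reg}
\delta\le q-\tfrac1{48}\bar F(\tfrac13).
\end{equation}
In the case \eqref{eq:triv} we even have $\delta\le-\frac29\bar F(\frac13)$.
Otherwise Lemma~\ref{lem:win} applies, and
$\E T_0^2=a^2+ab+\frac13b^2-\frac{s_+^2}{b}$. Using $a(1-\tau)\ge b(1-b)^2$ and
$b-a\le b^2$, we obtain
$$
\E T_0^2-\delta_0=ab(1-\tau)+\tfrac43b^2-\tfrac{(b-a)_+^2}{b}
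\ge b^2\big(\tfrac73-3b+b^2\big).
$$
The last expression increases on $[0,\frac14]$, and at $b=\frac34r\le\frac3{16}$
the bracket exceeds $\frac{16}9$. So $\delta_0\le\E T_0^2-r^2\le q_0$. Since
$q_0\le q+2\int_r^{1/2}t\gamma\,dt$, \eqref{eq:win} gives
$\delta\le q-2\int_r^{1/2}(\ell(t)-t)\gamma\,dt$. The integrand is nonnegative.
On $[\frac13,\frac38]$ we have $\ell(t)-t\ge\frac14$ and $\bar F_0=0$, hence
$\gamma\ge\bar F(\frac13)$. This proves \eqref{eq:reg}.

The first two claims in (iii) now follow from \eqref{eq:q}. For $Y<\frac23$ we
have $(Y-r)_+\le5(T-r)_+\le5(T-\psi_n(T))$. Thus
$f\le\bar F(\frac13)+5\sigma$, and \eqref{eq:reg} yields the last claim.
\end{proof}

So $\delta$ can exceed $\sigma$ only on critical columns. These have small total
weight, which already determines $\Delta_d$ up to an exponentially small relative
error.

\begin{theorem}\label{thm:all}
For every $d\ge4$ we have $\rho_d\le\Delta_d\le(1+2(\frac58)^{2d})\rho_d$.
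\end{theorem}

\begin{proof}
The lower bound is part of Lemma~\ref{lem:dec}. By \eqref{eq:dec},
Proposition~\ref{prop:col} and \eqref{eq:w},
\begin{align*}
\|A-\Pi_d\|_1-\rho_d
&\le\int\big(\tfrac5{16}-b\big)_+\,dw
+\sum_{n\ge2}\tfrac34\,4^{-n}\,w\big(b\le\tfrac582^{-n}\big)\\
&=\Big(\frac{16d}{5(2d-1)}+\frac{48d}{25(4^d-1)}\Big)\Big(\frac5{16}\Big)^{2d}.
\end{align*}
The bracket is less than $2$, and
$(\frac5{16})^{2d}=4^{-d}(\frac58)^{2d}\le\rho_d(\frac58)^{2d}$.
\end{proof}

For an exact result the critical columns must be compensated completely. In
dimension three, slightly thinner columns do this.

\begin{theorem}\label{thm:three}
Every $A\in\mathcal C_3^{\Pi_2}$ satisfies $\|A-\Pi_3\|_1\le\frac1{56}$, with
equality if and only if $A\in\{A^+,A^-\}$.
\end{theorem}

\begin{proof}
To a critical column $c=(j,\be,\bu)$ of level $n$ assign
$c'=(j,\be,\frac45\bu)$, which is a regular column of level $n+1$. This map is
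injective, and $dw(c)=(\frac54)^4dw(c')$. The event defining $c'$ is contained in
the event defining $c$ and has $\frac{16}{25}$ of its probability, so
$H_{c'}\le2H_c$. The function $t-\psi_{n+1}(t)$ is nonnegative and nondecreasing,
with slope $2$ on $(\frac r2,r)$, where $r=2^{-n}$. Hence
$$
\sigma(c')\ge2\int_{r/2}^r(1-H_{c'})\,dt\ge\theta(c).
$$
Integrate the bounds of Proposition~\ref{prop:col}, and transfer each term
$\kappa_n\theta(c)$ to $c'$. The resulting coefficient of $\sigma$ is at most
$\frac38+\frac14(\frac54)^4=\frac{1009}{1024}$ on regular columns of level $2$,
at most $\frac12+\frac3{16}(\frac54)^4<0.96$ on regular columns of higher level,
and at most $\frac34$ elsewhere. By \eqref{eq:dec},
$$
\|A-\Pi_3\|_1\le\tfrac1{56}-\tfrac{15}{1024}\,\sS .
$$
If the distance is $\frac1{56}$, then $\sS=0$ and $\int\delta\,dw=0$. So
$\sigma=0$ almost everywhere, and $\theta=0$ on almost every critical column.
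Proposition~\ref{prop:col} now gives $\int\delta\,dw\le-\frac1{48}\sR$, whence
$\sR=0$. The last two assertions of Lemma~\ref{lem:dec} finish the proof.
\end{proof}

In dimension $d$ this transfer would cost the factor $(\frac54)^{2d-2}$. For
large $d$ we use instead that the marginal constraints spread the effect of a bad
column over a much larger region.

\begin{proposition}\label{prop:bad}
There are absolute constants $C>0$ and $\eta\in(0,\frac1{12})$ such that
$\sB\le C\,d\,(1-2\eta)^{d-1}(\sS+\sR)$ for all $d\ge3$ and $A\in\kc$.
\end{proposition}

\begin{proof}
Put $\alpha=2^{-15}280^{-6}$, $\beta=\alpha^2/32$ and $\eta=\beta/8$. Choose an
even $L$ with $(\frac{1-2\eta}{1+2\eta})^L\le\frac1{14}$, and let
$C=(2\eta)^{-L}$. Fix the level $n$ and the pair $(j,\be)$. We write the columns
as $\bu=r\bv$, so that $dw=r^{2d-2}\Pi(\bv)\,d\bv$. Let
$Z_i=|X_i-\varepsilon_i|/r$ for $i\ne j$, and $Z_j^e=|X_j-e|/r$ for
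$e\in\{0,1\}$.

Consider a partition $[d]\setminus\{j\}=K\cup O$ with $k=|K|\ge1$, and
$\bz\in(0,1]^O$. (If $O$ is empty, then $\Pi(\bz)=1$ and integrals over $\bz$ are
omitted.) Define probability measures on $[0,1]^K\times[0,\infty)$ by
$$
\nu^e_{\bz}(E)=
\frac{\PP\big((\mathbf Z_K,Z_j^e)\in E,\ \mathbf Z_O\le\bz\big)}{r^{d-1}\Pi(\bz)}.
$$
All their $k$-dimensional marginals are dominated by $\lambda$. Cut
$Q=[0,1]^K\times[0,1]$ into $2^{k+1}$ cubes of side $\frac12$, and call a cube
odd if an odd number of its sides are upper halves. Let $Q^*$ be the unique odd
cube in $[\frac12,1]^K\times[0,1]$. Set
\begin{align*}
U_K(\bz)&=\Pi(\bz)\sum_{e}\int_{Q^*}\prod_{i\in K\cup\{j\}}|x_i-\tfrac12|
\,d\nu^e_{\bz},\\
V_K(\bz)&=\Pi(\bz)\int_{(3/4,1]^K}\prod_{i\in K}(1-v_i)\,
\min_e\Big\{\int_{\{\bx_K\le\bv_K\}}(x_j-1)_+\,d\nu^e_{\bz}\Big\}\,d\bv_K .
\end{align*}
Both functions are nondecreasing in every coordinate of $\bz$.

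\smallskip
\emph{Step 1: upper bounds.} By Fubini's theorem,
$r^{2d-1}\int_{[0,1/2]^O}U_K\,d\bz$ is the integral of $|G_n|$ over the event
that $\mathbf Z_O\le\frac12$ and $(\mathbf Z_K,Z_j^e)\in Q^*$ for some $e$. Up to
null sets, $G_n<0$ on these events, and they are disjoint for different
$(\be,K)$. Next, the sets $(\frac34,1]^K\times(0,\frac34]^O$ are disjoint and
consist of regular columns. On them $\prod_{i\in K}(1-v_i)\le1-\frac br$, and the
minimum in $V_K$ equals $\Pi(\bv_K)f/r$. Summing over all $n,j,\be$ and $K$, we
obtain
\begin{equation}\label{eq:UV}
\sum_{n,j,\be,K}r^{2d-1}\Big(\int_{[0,1/2]^O}U_K\,d\bz
+\int_{[0,3/4]^O}V_K\,d\bz\Big)\le d\cdot\sS+\sR .
\end{equation}

\smallskip
\emph{Step 2: a bad column displaces mass.} Let $\bv$ be bad. If at least $L$ of
its coordinates exceed $\frac12+\eta$, let $K$ consist of $L$ such indices (first
case). Otherwise let $K=\{i:v_i>\frac12-\eta\}$, which is nonempty (second case).
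Put $\bz=\bv_O$. Choose $e$ so that $\omega=\nu^e_{\bz}(x_j>1)$ is minimal, and
write $\nu=\nu^e_{\bz}$, $\xi=\nu(Q^*)$ and $\chi=280^{-k}$. We claim that
$\omega\ge\chi$ in the first case, and $\max\{\xi,\omega\}\ge\chi$ in the second.

Since the column is bad,
\begin{equation}\label{eq:bad}
\nu\big([\mathbf 0,\bv_K]\times[0,\tfrac12]\big)\le\tfrac37\Pi(\bv_K).
\end{equation}
If $E\subseteq Q$ is a cylinder in one coordinate direction, then the marginal
bounds for $E$ and $Q\setminus E$, together with $\nu(Q)=1-\omega$, give
\begin{equation}\label{eq:cyl}
-\omega\le\nu(E)-\lambda(E)\le0 .
\end{equation}

In the first case replace the sides $[0,v_i]$ of the box in \eqref{eq:bad} by
$(v_i,1]$, one at a time. (This is the lower bound $S_d$ of \cite{KST} with an
error term.) Two consecutive boxes form a cylinder. As $L$ is even, the values of
$\nu-\lambda$ on the first and the last box differ by at most $L\omega$. The
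first value is at most $-\frac1{14}\Pi(\bv_K)$. The last is at least
$-\frac12\prod_{i\in K}(1-v_i)\ge-\frac1{28}\Pi(\bv_K)$. Hence
$\omega\ge\frac{2^{-L}}{28L}\ge\chi$.

In the second case, \eqref{eq:cyl} shows that the masses of two odd cubes with a
common neighbour differ by at most $\omega$. So every odd cube has mass at most
$\xi+k\omega$. Let $E$ consist of the points of $[\mathbf 0,\bv_K]$ with an even
number of coordinates above $\frac12$. Then
$$
2\lambda(E)-\Pi(\bv_K)
=\prod_{i\in K}\big(\min\{v_i,\tfrac12\}-(v_i-\tfrac12)_+\big)\ge0,
$$
and $E\times(\frac12,1]$ is covered by the $2^k$ odd cubes. By \eqref{eq:bad} and
\eqref{eq:cyl},
$$
\tfrac12\Pi(\bv_K)-\omega\le\nu(E\times[0,1])
\le\tfrac37\Pi(\bv_K)+2^k(\xi+k\omega).
$$
Since $\Pi(\bv_K)\ge4^{-k}$ and $1+2^k(k+1)\le5^k$, the claim follows.

\smallskip
\emph{Step 3: lower bounds.} Suppose that a measure $\mu$ on
$[0,1]^K\times[0,\infty)$ has mass at least $\chi$, and that its marginals in
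$\by_K$ and in $y_j$ are dominated by $\lambda$. The sets $\{y_j\le\frac\chi4\}$
and $\{\Pi(\by_K)\le4^{-k-2}\chi^2\}$ have mass at most $\frac\chi4$ each. For
the second set this is Markov's inequality with
$\int\Pi(\by_K)^{-1/2}d\lambda=2^k$. Therefore
\begin{equation}\label{eq:spread}
\int\min\{y_j,1\}\,\Pi(\by_K)^2\,d\mu\ge2^{-4k-11}\chi^6\ge\alpha^k .
\end{equation}

If $\xi\ge\chi$, apply this to the restriction of $\nu$ to $Q^*$, in the
coordinates $y_i=|x_i-\frac12|$. We get $U_K(\bz)\ge\alpha^k\Pi(\bz)$.

If $\omega\ge\chi$, then \eqref{eq:spread} applies to the restrictions of both
$\nu^0_{\bz}$ and $\nu^1_{\bz}$ to $\{x_j>1\}$, with $y_j=x_j-1$ and $y_i=1-x_i$
for $i\in K$. In the definition of $V_K$ truncate $(x_j-1)_+$ at $1$. The two
inner integrals then lie in $[0,1]$, so their minimum is at least their product.
Fubini's theorem and
$$
\int_{\max\{x,x',3/4\}}^1(1-v)\,dv\ge\tfrac1{32}(1-x)^2(1-x')^2,
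\qquad x,x'\in[0,1],
$$
give $V_K(\bz)\ge32^{-k}\alpha^{2k}\Pi(\bz)=\beta^k\Pi(\bz)$.

Altogether, every bad $\bv$ satisfies, with its set $K$ and $\bz=\bv_O$,
\begin{equation}\label{eq:point}
\Pi(\bv)\le\Pi(\bz)\le\beta^{-k}\Big(U_K(\bz)\mathbf 1_{\{\bz\le1/2-\eta\}}
+V_K(\bz)\mathbf 1_{\{\bz\le5/8\}}\Big).
\end{equation}

\smallskip
\emph{Step 4: summation.} In both cases at most $L$ coordinates of $\bv_K$ lie
outside $(\frac12-\eta,\frac12+\eta]$. So $\bv_K$ ranges over a set of measure at
most $2^k(2\eta)^{k-L}=C2^{-k}\beta^k$. For a coordinatewise nondecreasing
$W\ge0$ and $0<x\le x'$ we have
$\int_{[0,x]^O}W\le(x/x')^{|O|}\int_{[0,x']^O}W$. Integrating \eqref{eq:point},
and using $\frac12\le\frac56\le1-2\eta$ and $k+|O|=d-1$, we find
$$
\int_{\text{bad}}\Pi(\bv)\,d\bv\le C(1-2\eta)^{d-1}
\sum_K\Big(\int_{[0,1/2]^O}U_K\,d\bz+\int_{[0,3/4]^O}V_K\,d\bz\Big).
$$
Multiply by $r^{2d}\le r^{2d-1}$, sum over $n,j,\be$, and apply \eqref{eq:UV}.
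\end{proof}

\begin{theorem}\label{thm:large}
There is $d_0$ such that for $d\ge d_0$ every $A\in\kc$ satisfies
$\|A-\Pi_d\|_1\le\rho_d$, with equality if and only if $A\in\{A^+,A^-\}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:col} and \eqref{eq:dec} give
$\|A-\Pi_d\|_1\le\rho_d-\frac14\sS-\frac1{48}\sR+\sB$. For large $d$,
Proposition~\ref{prop:bad} yields $\sB\le\frac1{96}(\sS+\sR)$. Hence
$\|A-\Pi_d\|_1\le\rho_d-\frac1{96}(\sS+\sR)$, and Lemma~\ref{lem:dec} completes
the proof.
\end{proof}

The Sierpi\'nski copulas are completely dependent and deviate from $\Pi_d$ by
$2^{-d}$ at the centre of the cube. They therefore also attain both maxima found
in \cite{KST}. As they are extremal for $p=\infty$ and, at least for large $d$,
for $p=1$, one might expect them to maximize every $L^p$-distance. This is not
so.

\begin{theorem}\label{thm:p}
For every even $d\ge4$ there is $A\in\kc$ such that
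$\|A-\Pi_d\|_p>\|A^\pm-\Pi_d\|_p$ for an unbounded set of finite $p$. In
particular, for all sufficiently large even $d$, no element of $\kc$ maximizes
all $L^p$-distances to $\Pi_d$.
\end{theorem}

\begin{proof}
By \eqref{eq:corner}, $A^+$ and $A^-$ have the same distances to $\Pi_d$. Write
$|\by|=\sum_iy_i$. For $B\in\kc$ let $\mathbf Y$ have distribution function $B$,
and let $\boldsymbol\zeta$ be an independent uniform sign vector with
$\prod_i\zeta_i=1$. The variables $\frac12(1+\zeta_iY_i)$ have a copula
$\widehat B\in\kc$. Since $d$ is even, \eqref{eq:char} shows
$\widehat{A^+}=A^+$. By \eqref{eq:corner} with $\bu=\frac12(\mathbf 1-\by)$, the
distance $\|\widehat B-\Pi_d\|_p$ is a strictly increasing function of
$I_p(B)=\int_{[0,1]^d}|h_B|^p\,d\lambda$, where
$$
h_B(\by)=2\PP(\mathbf Y\ge\by)-\Pi(\mathbf 1-\by)
=\Pi(\mathbf 1-\by)+2(B-\Pi_d)(\by).
$$
If $y_l$ is the smallest coordinate of $\by$, the first expression gives
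\begin{equation}\label{eq:dom}
|h_B(\by)|\le(1+y_l)\prod_{i\ne l}(1-y_i)\le e^{-|\by|/2}.
\end{equation}

Now let $B$ be the copula of $\frac13(\mathbf N+\mathbf X)$, where $\mathbf X$
has copula $A^+$, and $\mathbf N$ is independent of $\mathbf X$ and uniform on
the vectors in $\{0,1,2\}^d$ with sum divisible by $3$. Then $B\in\kc$ and
$B(\by)=3^{1-d}A^+(3\by)$ on $[0,\frac13]^d$. We show that $A=\widehat B$ has the
required property.

Let $\mu$ be the sum of the translates of the law of $\mathbf X$ by all
$\mathbf n\in\mathbb N_0^d$ with $n_1\oplus\dots\oplus n_d=0$. The function
$M(\by)=\mu([\mathbf 0,\by])$ extends $A^+$ and satisfies
$M(2\by)=2^{d-1}M(\by)$. Put $\mathcal L(z)=\int e^{-z|\bx|}d\mu(\bx)$ for
$\operatorname{Re}z>0$, and for $a>0$ let
$$
\Lambda(a)=a^{1-d}\int_{[0,\infty)^d}M(a\by)e^{-|\by|}\,d\by
=a^{1-d}\mathcal L(1/a).
$$
Then $\Lambda$ is positive and continuous, and $\Lambda(2a)=\Lambda(a)$.

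The analytic function $\mathcal L$ has the factor $(1+x)^d+(1-x)^d$ with
$x=e^{-z/2}$, contributed by the first binary digits of $\mathbf X$. This factor
vanishes at $x=\mathrm i\tan\frac\pi{2d}$, which has modulus less than $1$. So
$\mathcal L$ has a zero in the right half-plane and is not a positive multiple of
$z^{1-d}$. Hence $\Lambda$ is not constant. It follows that
$\Lambda(3a)>\Lambda(a)$ for some $a$. Indeed, otherwise a minimum point $a_0$
would produce the dense set of minimum points $2^k3^la_0$, $k\in\mathbb Z$,
$l\in\mathbb N$.

Fix such an $a$, let $p=2^k/a$ with $k\to\infty$, and write $h=h_{A^+}$. By
convexity,
$$
I_p(B)-I_p(A^+)\ge
2p\int_{[0,1]^d}\operatorname{sgn}(h)\,|h|^{p-1}(B-A^+)\,d\lambda .
$$
Substitute $\by/p$ for $\by$. For fixed $\by$ we have
$h(\by/p)=1-|\by|/p+O(p^{-2})$ and, for large $k$,
$$
p^{d-1}(B-A^+)(\by/p)=(3a)^{1-d}M(3a\by)-a^{1-d}M(a\by).
$$
The left side is always bounded in modulus by $|\by|^{d-1}$. By \eqref{eq:dom}
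and dominated convergence,
$$
\liminf_{k\to\infty}p^{2d-2}\big(I_p(B)-I_p(A^+)\big)
\ge2\big(\Lambda(3a)-\Lambda(a)\big)>0 .
$$
This proves the first assertion. The second follows from it and
Theorem~\ref{thm:large}.
\end{proof}

\begin{remark}
The threshold $d_0$ given by our proof is computable but extremely large. We
expect $\Delta_d=\rho_d$ to hold for every $d\ge3$. For $4\le d<d_0$ this remains
open, and Theorem~\ref{thm:all} shows only that $\Delta_d$ exceeds $\rho_d$ by
less than five percent, with a relative error bound that decays exponentially in
$d$.
\end{remark}

\end{document}
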